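\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\MAXEFM}{\mathsf{MAXEFM}}
\newcommand{\MAXRSM}{\mathsf{MAXRSM}}
\newcommand{\LQ}{\mathsf{LQ}}
\newcommand{\MANYONELQ}{\textsf{MANY-ONE-LQ}}
\newcommand{\ONEONELQ}{\textsf{ONE-ONE-LQ}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Short Proofs of Parameterized Results on Envy-freeness and
Relaxed Stability with Lower-Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Envy-freeness and Relaxed Stability}
\institute{}
\maketitle

\begin{abstract}
We study the assignment of agents to resources when both sides have strict
preferences and resources have lower- and upper-quotas. The problems $\MAXEFM$
and $\MAXRSM$ ask for a largest matching that meets the quotas and is envy-free
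or relaxed stable, respectively. Limaye proved three theorems on their
parameterized complexity, concerning hardness, polynomial kernels and $\FPT$
algorithms. We give simpler proofs of all three. The kernels come from three
edge-deletion rules, and the kernel for $\MAXRSM$ no longer needs a feasible
stable matching. Both $\FPT$ algorithms follow from one counting lemma and may
use an arbitrary stable matching. The hardness results for $\MAXEFM$ follow from
a reduction in which two agents share at most one resource of lower-quota zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many two-sided markets a resource needs a minimum number of agents in order
to function, and can accommodate only a limited number. A stable matching may
fail to supply the minimum. One then weakens stability and looks for a largest
matching that satisfies the weaker condition.

An instance is a bipartite graph $G=(\A\cup\B,E)$ with agents $\A$, resources
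$\B$ and $m=|E|$ edges. Each vertex $v$ has a strict order $\succ_v$ on its
neighbours, called its {\em list}. Each resource $b$ has integer quotas
$0\le q^-(b)\le q^+(b)$ with $q^+(b)\ge1$, and is an {\em $\LQ$ resource} if
$q^-(b)>0$. Following~\cite{Limaye}, we call this the \MANYONELQ{} setting, and
call the case where all upper-quotas are $1$ the \ONEONELQ{} setting.

A {\em matching} $M\subseteq E$ has at most one edge at each agent and at most
$q^+(b)$ edges at each resource $b$. A vertex with no edge in $M$ is
{\em unmatched}. We write $M(b)$ for the set of agents matched to $b$, and $M(a)$
for the resource matched to $a$. An unmatched agent has $M(a)=\bot$, which it
ranks last. A resource $b$ is {\em full} if $|M(b)|=q^+(b)$. The matching is
{\em feasible} if $|M(b)|\ge q^-(b)$ for all $b$.

\smallskip
\noindent{\bf Optimality notions.}
We work with the following three notions.

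\begin{definition}[Stability]
An edge $(a,b)$ {\em blocks} $M$ if $b\succ_a M(a)$ and, in addition, $b$ is not
full or prefers $a$ to some agent of $M(b)$. Then $a$ is a {\em blocking agent}.
A matching is {\em stable} if no edge blocks it.
\end{definition}

\begin{definition}[Envy-freeness]
Let $(a,b)\in E$ and $(a',b)\in M$. Agent $a$ {\em envies} $a'$ at $b$ if
$b\succ_a M(a)$ and $a\succ_b a'$. A matching is {\em envy-free} if no agent
envies another.
\end{definition}

\begin{definition}[Relaxed stability~\cite{KLNN}]
A matching $M$ is {\em relaxed stable} if all blocking agents are matched and
each set $M(b)$ contains at most $q^-(b)$ of them.
\end{definition}

If $a$ envies someone at $b$, then $(a,b)$ blocks. Hence stable matchings are
envy-free, and in a relaxed stable matching an unmatched agent envies nobody.

\smallskip
\noindent{\bf Largest optimal, feasible matchings.}
A {\em solution} of $\MAXEFM$ is a feasible, envy-free matching, and a solution
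of $\MAXRSM$ is a feasible, relaxed stable matching. Each problem asks for a
largest solution, if there is one. Krishnaa~et~al.~\cite{KLNN} proved that both
are $\NP$-hard, and Limaye~\cite{Limaye} studied their parameterized complexity.
Our proofs use only the following two classical results.

\begin{proposition}[\cite{GS62,GI89}]\label{prop:gs}
Every instance has a stable matching, not necessarily feasible, and one can be
computed in linear time.
\end{proposition}

\begin{proposition}[\cite{GJ79,DF95}]\label{prop:is}
Deciding whether a graph has an independent set of size $k$ is $\NP$-hard, and
is $W[1]$-hard with parameter $k$.
\end{proposition}

\subsection{Our contributions}

We reprove all three theorems of~\cite{Limaye}, keeping their numbering.

\smallskip
\noindent{\bf Parameters.}
Table~\ref{tab:params} lists the parameters, which are those of~\cite{Limaye}.
There $S$ is a stable matching. Its choice is immaterial, because each number
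$|S(b)|$ is the same for all stable matchings~\cite{Roth86}.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|}\hline
$q$ & how many $\LQ$ resources there are\\\hline
$\ell_{LQ}$ & maximum degree of an $\LQ$ resource\\\hline
$|\overline{\A}|$ & size of the set $\overline{\A}$ of agents adjacent to some
$\LQ$ resource\\\hline
$t$ & maximum number of common non-$\LQ$ neighbours of two distinct agents\\\hline
$s$ & $|S|$\\\hline
$d$ & the deficiency $\sum_b\max\{0,\,q^-(b)-|S(b)|\}$\\\hline
$n_d$ & how many resources $b$ have $|S(b)|<q^-(b)$\\\hline
\end{tabular}
\caption{The parameters}\label{tab:params}
\end{table}

\noindent{\bf Our results.}
The first theorem is about hardness.

\begin{theorem}\label{thm:hard}
In the \ONEONELQ{} setting, and already for instances with $t\le1$, $\MAXEFM$ is
$\NP$-hard and is $W[1]$-hard with respect to each of $q$, $d$ and $n_d$. In
particular it is para-$\NP$-hard with respect to $t$.
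\end{theorem}

We keep the outline of the reduction in~\cite{KLNNarxiv,Limaye}, in which the
$\LQ$ resources select an independent set. We replace its blocks of cloned
resources by resources of degree at most two. The required matching can then be
written down directly, and the statement about $t$ needs no hardness result for
regular graphs.

\begin{theorem}\label{thm:kernel}
In the \MANYONELQ{} setting, $\MAXEFM$ has a polynomial kernel with
$O(s^2(t+1))$ edges and $\MAXRSM$ has a polynomial kernel with $O(s^2)$ edges.
The kernel of a \ONEONELQ{} instance is again a \ONEONELQ{} instance.
\end{theorem}

The kernels of~\cite{Limaye}, which build on Adil~et~al.~\cite{AGRSZ18}, mark
edges around the vertex cover given by a stable matching. For $\MAXEFM$, the
analysis there allows a solution of the marked graph to have envy in $G$, and
repairs it using an alternating-sequence argument and a round of proposals. We
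borrow the vertex cover, the counting in terms of $t$, and the cut-off $2s+1$
used there for $\MAXRSM$. Our observation is that cutting the resources' lists at
this point leaves the set of solutions of {\em both} problems unchanged, so
nothing has to be repaired. One further rule per problem gives the kernel. The
assumption in~\cite{Limaye} that a stable matching is feasible, made for
$\MAXRSM$, is not needed.

\begin{theorem}\label{thm:fpt}
In the \MANYONELQ{} setting, $\MAXEFM$ and $\MAXRSM$ can be solved in time
$O(m\cdot|\overline{\A}|!)$ and in time $O(m\cdot2^{q\ell_{LQ}})$. In the
\ONEONELQ{} setting they can be solved in time $O(m\cdot\ell_{LQ}^{\,q})$. Thus
both are $\FPT$ with respect to $|\overline{\A}|$ and with respect to
$(q,\ell_{LQ})$.
\end{theorem}

As in~\cite{Limaye}, we try every way of filling the lower-quotas. The algorithms
there remove the chosen agents and match the rest. The proofs must then exclude
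conflicts between the two parts, using agent-optimality and, for $\MAXEFM$, an
auxiliary resource-proposing process. We instead leave each chosen agent in the
instance with a list of length one. Any stable matching then works, and both
problems share one optimality proof.

\smallskip
\noindent{\bf Other related work.}
Early versions of the results on $\MAXEFM$ appear in the
preprint~\cite{KLNNarxiv}. We know of no proofs of the three theorems later
than~\cite{Limaye}. Yokoi~\cite{Yokoi20} determined when a feasible, envy-free
matching exists. Wu and Roth~\cite{WR18} showed that, without lower-quotas, the
envy-free matchings form a lattice. Cutting lists to prevent envy is the
threshold technique of Krishnapriya~et~al.~\cite{MNNR18}, also used
in~\cite{Limaye}. Glitzner~et~al.~\cite{GKM26} likewise guess partners and cut
lists, for a different relaxation of stability.

\smallskip
\noindent{\em Organization of the paper.}
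Sections~\ref{sec:kernel}, \ref{sec:fpt} and~\ref{sec:hard} prove
Theorems~\ref{thm:kernel}, \ref{thm:fpt} and~\ref{thm:hard}, respectively, and
can be read independently. Section~\ref{sec:concl} concludes.

\section{Kernelization results}\label{sec:kernel}

The input is an instance $G$ with a target size $k$. Our rules preserve the set
of sizes of solutions, so the question may be whether some solution has size
exactly $k$ or at least $k$. Compute a stable matching $S$, let $s=|S|$, and let
$X$ be the set of vertices matched in $S$. It consists of $s$ agents and at most
$s$ resources.

\begin{lemma}\label{lem:cover}
The set $X$ is a vertex cover of $G$, and every matching has at most $2s$ edges.
\end{lemma}
\begin{proof}
As no edge blocks $S$, each edge has its agent matched in $S$ or its resource
full in $S$. A matching contains at most $s$ edges of either kind.\qed
\end{proof}

If $k>2s$ or $\sum_b q^-(b)>2s$, we answer ``No''. So assume neither holds; in
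particular $q\le2s$. We lower every upper-quota above $2s+1$ to $2s+1$. This
changes nothing, since such a resource can be full neither before nor after. All
numbers in the instance are now at most $2s+1$.

The rules below delete one edge at a time, and refer to the lists of the current
instance, which we still call $G$. We never recompute $s$ or $X$, so
Lemma~\ref{lem:cover} remains true throughout. Call an entry of a list {\em late}
if at least $2s+1$ entries precede it. By Lemma~\ref{lem:cover}:
\begin{equation}\label{eq:late}
\text{if $u$ is late in the list of $v$, then every matching leaves some
$u'\succ_v u$ unmatched.}
\end{equation}
The first rule serves both problems.

\medskip
\noindent{\bf Rule 1.} If agent $a$ is late in the list of resource $b$, delete
$e=(a,b)$.

\begin{lemma}\label{lem:rule1}
Rule~1 does not change the set of solutions of either problem.
\end{lemma}
\begin{proof}
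Let $M$ be a solution in one of $G$ and $G-e$. By~\eqref{eq:late}, some agent
$a'\succ_b a$ is unmatched, and the edge $(a',b)$ belongs to both instances.
Since $a'$ envies nobody, $b$ prefers every agent of $M(b)$ to $a'$, and hence to
$a$. Therefore $e\notin M$ and $a$ envies nobody at $b$. For $\MAXRSM$, the
resource $b$ is also full, as otherwise $(a',b)$ would block; so $e$ does not
block $M$. In both cases the presence of $e$ has no bearing on whether $M$ is a
solution.\qed
\end{proof}

\subsection{A polynomial kernel for the $\MAXEFM$ problem}

A resource is {\em private to $a$} if it is non-$\LQ$ and $a$ is its only
neighbour.

\medskip
\noindent{\bf Rule 2.} If $b$ and $b'$ are private to $a$ and $b'\succ_a b$,
delete $e=(a,b)$.

\begin{lemma}\label{lem:rule2}
Rule~2 does not change the set of sizes of solutions of $\MAXEFM$.
\end{lemma}
\begin{proof}
There is never envy at a private resource. So the solutions in $G-e$ are exactly
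the solutions in $G$ that avoid $e$. If a solution contains $e$, then $b'$ is
unmatched, and we move $a$ from $b$ to $b'$. This keeps the size, and keeps
feasibility because $q^-(b)=0$. It creates no envy, because $a$ is better off and
$b'$ is private.\qed
\end{proof}

\begin{lemma}\label{lem:size1}
If Rules~1 and~2 do not apply, then $G$ has $O(s^2(t+1))$ edges.
\end{lemma}
\begin{proof}
At most $3s$ resources are $\LQ$ or lie in $X$, and each has degree at most
$2s+1$. Every other resource is non-$\LQ$ and has all its neighbours in $X$. An
agent of $X$ is adjacent to at most $1+(s-1)t$ such resources: at most one is
private, and at most $t$ are shared with each other agent of $X$. The number of
edges is thus at most $3s(2s+1)+s(1+(s-1)t)$.\qed
\end{proof}

\subsection{A polynomial kernel for the $\MAXRSM$ problem}

Here we also shorten the agents' lists, sparing the $\LQ$ resources.

\medskip
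\noindent{\bf Rule 3.} If a non-$\LQ$ resource $b$ is late in the list of agent
$a$, delete $e=(a,b)$.

\begin{lemma}\label{lem:rule3}
Rule~3 does not change the set of solutions of $\MAXRSM$.
\end{lemma}
\begin{proof}
Let $M$ be a solution in one of $G$ and $G-e$. By~\eqref{eq:late}, some resource
$b'\succ_a b$ is unmatched. If $e\in M$, then $(a,b')$ blocks $M$, which relaxed
stability forbids since $q^-(b)=0$. So $M$ is a matching in both instances. If
$e$ blocks $M$, then so does $(a,b')$. Hence $M$ has the same blocking agents in
both instances, and is a solution in both.\qed
\end{proof}

\begin{lemma}\label{lem:size2}
If Rules~1 and~3 do not apply, then $G$ has $O(s^2)$ edges.
\end{lemma}
\begin{proof}
Every degree is at most $2s+1+q\le4s+1$, and $X$ is a vertex cover with
$|X|\le2s$.\qed
\end{proof}

For either problem, apply its two rules for as long as possible, which takes
polynomial time. Then discard all isolated vertices other than $\LQ$ resources,
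of which there are at most $2s$. No quota has been raised, so
Lemmas~\ref{lem:rule1}--\ref{lem:size2} give Theorem~\ref{thm:kernel}.

\section{$\FPT$ algorithms}\label{sec:fpt}

Both algorithms rest on the next lemma. Its statement is known; see the proof of
Lemma~13 in~\cite{KLNNarxiv}. We prove it by the counting argument classically
used to compare two stable matchings~\cite{GS85}.

\begin{lemma}\label{lem:count}
Let $S$ be stable and $M$ be envy-free in the same instance. Then $S$ matches
every agent that $M$ matches.
\end{lemma}
\begin{proof}
Let $U=\{a : M(a)\succ_a S(a)\}$. We claim that $|M(b)\cap U|\le|S(b)\cap U|$ for
every resource $b$. We may assume there is some $a\in M(b)\cap U$. Since $(a,b)$
does not block $S$, the resource $b$ is full in $S$ and prefers all of $S(b)$ to
$a$. An agent $a'\in S(b)\setminus M(b)$ does not envy $a$ in $M$, so
$M(a')\succ_{a'}b$, that is, $a'\in U$. Hence
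\[
|M(b)\cap U|\le|M(b)\setminus S(b)|\le|S(b)\setminus M(b)|\le|S(b)\cap U|,
\]
where the middle step holds because $b$ is full in $S$. All of $U$ is matched in
$M$, so summing over $b$ shows that all of $U$ is matched in $S$. An agent matched
in $M$ but not in $S$ would belong to $U$, so there is none.\qed
\end{proof}

A matching $P$ is {\em minimal feasible} if $|P(b)|=q^-(b)$ for all $b$. Call the
agents it matches {\em pinned}. The instance $G_P$ has the same vertices and
quotas as $G$ and is obtained by the following deletions. Both conditions are
evaluated in $G$.
\begin{description}
\item[(D1)] Delete every edge outside $P$ whose agent is pinned.
\item[(D2)] For $\MAXEFM$ only, delete every edge $(a,b)$ for which some pinned
neighbour $p$ of $b$ satisfies $b\succ_p P(p)$ and $p\succ_b a$.
\end{description}

\noindent{\bf Algorithm.}
For each minimal feasible matching $P$, compute any stable matching $S_P$ of
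$G_P$, and keep it if $P\subseteq S_P$. Return a largest matching that was kept.
If none was kept, report that there is no solution.

\medskip
Sections~\ref{sec:fptefm} and~\ref{sec:fptrsm} verify the following two
properties for the two problems.
\begin{description}
\item[(i)] A stable matching of $G_P$ that contains $P$ is a solution in $G$.
\item[(ii)] Every solution $M$ in $G$ contains a minimal feasible matching $P$
such that $M$ is an envy-free matching of $G_P$.
\end{description}

\begin{lemma}\label{lem:alg}
Given (i) and (ii), the algorithm is correct. It can be run within each of the
time bounds of Theorem~\ref{thm:fpt}.
\end{lemma}
\begin{proof}
{\bf Running time.} We may assume $G$ has no isolated vertex. To carry out (D2),
flag the edges that pinned agents prefer to their edges in $P$, and cut each
resource's list after its first flagged edge. With Proposition~\ref{prop:gs},
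each $P$ thus costs $O(m)$ time, as does testing whether a candidate is a minimal
feasible matching.

Choosing a subset of the list of each $\LQ$ resource gives at most
$2^{q\ell_{LQ}}$ candidates. In the \ONEONELQ{} setting we choose one entry of
each such list, giving at most $\ell_{LQ}^{\,q}$. Alternatively, run through the
$|\overline{\A}|!$ orderings of $\overline{\A}$ and let the $\LQ$ resources $b$,
in a fixed order, each take the next $q^-(b)$ agents. Each method produces every
minimal feasible matching.

{\bf Correctness.} By (i), only solutions are kept. Let $M$ be any solution and
take $P$ from (ii). By Lemma~\ref{lem:count} in $G_P$, the matching $S_P$ matches
every agent that $M$ matches. So $|S_P|\ge|M|$, and all pinned agents are matched
in $S_P$. Their only edges in $G_P$ are those of $P$. Hence $P\subseteq S_P$, and
$S_P$ is kept.\qed
\end{proof}

\subsection{$\FPT$ algorithm for the $\MAXEFM$ problem}\label{sec:fptefm}

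\begin{lemma}\label{lem:efm}
Properties (i) and (ii) hold for $\MAXEFM$.
\end{lemma}
\begin{proof}
(i) Let $S\supseteq P$ be stable in $G_P$. It is feasible because $P$ is. Suppose
that $a$ envies $a'$ at $b$ in $G$. Since $(a',b)$ survived (D2), the agent $a$ is
not pinned. Since $a\succ_b a'$, the edge $(a,b)$ survived (D2) as well. So
$(a,b)$ is an edge of $G_P$ that blocks $S$, a contradiction.

(ii) Form $P$ by taking any $q^-(b)$ edges of $M$ at each resource $b$. Step (D1)
deletes no edge of $M$. Neither does (D2), since otherwise a pinned agent would
have envy in $M$. So $M$ is a matching of $G_P$, and it remains envy-free
there.\qed
\end{proof}

\subsection{$\FPT$ algorithm for the $\MAXRSM$ problem}\label{sec:fptrsm}

\begin{lemma}\label{lem:rsm}
Properties (i) and (ii) hold for $\MAXRSM$.
\end{lemma}
\begin{proof}
(i) Let $S\supseteq P$ be stable in $G_P$; again it is feasible. Agents that are
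not pinned keep all their edges in $G_P$, so every blocking agent of $S$ in $G$ is
pinned. The pinned agents are matched, exactly $q^-(b)$ of them to each $b$.

(ii) Form $P$ by taking $q^-(b)$ edges of $M$ at each resource $b$, including
those of all blocking agents in $M(b)$. This is possible because $M$ is feasible
and relaxed stable. Every blocking agent is now pinned, so (D1) deletes all
blocking edges and no edge of $M$. Thus $M$ is stable, and hence envy-free, in
$G_P$.\qed
\end{proof}

Theorem~\ref{thm:fpt} follows from Lemmas~\ref{lem:alg}--\ref{lem:rsm}.

\section{Parameterized hardness results}\label{sec:hard}

Let $(H,k)$ be an instance of Independent Set, where $H$ is a simple graph on
$\{1,\dots,n\}$ and $1\le k\le n$.

\smallskip
\noindent{\bf Reduction.}
The instance $G$ has an agent $a_v$ for each vertex $v$ of $H$ and an agent $a_e$
for each edge $e$ of $H$. Its non-$\LQ$ resources are $c_v$ for each vertex $v$,
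and $b_{v,e}$ for each edge $e$ and endpoint $v$ of $e$. Its $\LQ$ resources are
$x_1,\dots,x_k$. Fig.~\ref{fig:red} gives the lists and quotas.

\begin{figure}[!ht]
\[
\begin{array}{rl@{\qquad\qquad}rl}
a_v: & c_v,\ B_v,\ x_1,\dots,x_k & [0,1]\ \ c_v: & a_v\\[2pt]
a_e: & b_{u,e},\ b_{v,e}\quad(e=\{u,v\},\ u<v) & [0,1]\ \ b_{v,e}: & a_v,\ a_e\\[2pt]
 & & [1,1]\ \ x_j: & a_1,\dots,a_n
\end{array}
\]
\caption{The \ONEONELQ{} instance $G$. Brackets show $[q^-,q^+]$, and $B_v$ lists
the resources $b_{v,e}$ with $v\in e$ in any order.}\label{fig:red}
\end{figure}

\noindent{\bf Parameters of the reduced instance.}
The only non-$\LQ$ resources with two neighbours are the $b_{v,e}$, and their
pairs of neighbours are distinct. So $t\le1$. The agents have distinct first
choices, and assigning these gives a stable matching in which every $x_j$ is
unmatched. So $q=d=n_d=k$.

\begin{lemma}\label{lem:red}
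The graph $H$ has $k$ independent vertices if and only if some feasible,
envy-free matching of $G$ matches all agents.
\end{lemma}
\begin{proof}
Let $I=\{v_1<\dots<v_k\}$ be independent. Match $a_{v_j}$ to $x_j$, match $a_v$ to
$c_v$ for $v\notin I$, and match each $a_e$ to $b_{v,e}$ for an endpoint
$v\notin I$ of $e$. This matching is feasible and matches all agents. There is no
envy at $c_v$. If $b_{v,e}$ is matched, then $a_v$ has its first choice, so there
is no envy at $b_{v,e}$. An agent that $x_j$ prefers to $a_{v_j}$ has either its
first choice or some $x_i$ with $i<j$, so there is no envy at $x_j$.

Conversely, given such a matching, let $I$ consist of the $k$ vertices whose
agents are matched to $x_1,\dots,x_k$. For each edge $e$, the agent $a_e$ is
matched to some $b_{v,e}$. Then $v\notin I$, as otherwise $a_v$ would envy $a_e$.
So every edge has an endpoint outside $I$.\qed
\end{proof}

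The reduction takes polynomial time, so Proposition~\ref{prop:is} and
Lemma~\ref{lem:red} give Theorem~\ref{thm:hard}. The theorem also holds if a
feasible, envy-free matching is promised to exist. Indeed $G$ always has one: use
the construction above with any $k$ vertices as $I$, and leave the agents $a_e$
unmatched.

\section{Concluding Remarks}\label{sec:concl}

The kernels rest on the bound of $2s$ on the size of a matching, and the $\FPT$
algorithms rest on Lemma~\ref{lem:count}. Neither argument depends on unit quotas.
They therefore also give, without cloning, the kernel and $\FPT$ results for
\MANYONELQ{} instances outlined at the end of~\cite{Limaye}. That paper further
notes that a reduction from~\cite{KLNN} makes $\MAXRSM$ para-$\NP$-hard in $d$ and
$n_d$. This corollary is independent of the three theorems, and we have not
reproved it.

\begin{thebibliography}{99}

\bibitem{AGRSZ18}
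Adil, D., Gupta, S., Roy, S., Saurabh, S., Zehavi, M.: Parameterized algorithms
for stable matching with ties and incomplete lists. Theor. Comput. Sci.
\textbf{723}, 1--10 (2018)

\bibitem{DF95}
Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On
completeness for W[1]. Theor. Comput. Sci. \textbf{141}, 109--131 (1995)

\bibitem{GS62}
Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer.
Math. Monthly \textbf{69}, 9--15 (1962)

\bibitem{GS85}
Gale, D., Sotomayor, M.: Some remarks on the stable matching problem. Discrete
Appl. Math. \textbf{11}, 223--232 (1985)

\bibitem{GJ79}
Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)

\bibitem{GKM26}
Glitzner, F., Kwanashie, A., Manlove, D.: Stable matching with deviators and
conformists. arXiv:2601.18573 (2026)

\bibitem{GI89}
Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and
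Algorithms. MIT Press (1989)

\bibitem{KLNNarxiv}
Krishnaa, P., Limaye, G., Nasre, M., Nimbhorkar, P.: Envy-freeness and relaxed
stability under lower quotas. arXiv:1910.07159 (2019)

\bibitem{KLNN}
Krishnaa, P., Limaye, G., Nasre, M., Nimbhorkar, P.: Envy-freeness and relaxed
stability: hardness and approximation algorithms. J. Comb. Optim. \textbf{45}(1),
41 (2023). Conference version in SAGT 2020

\bibitem{MNNR18}
Krishnapriya, A.M., Nasre, M., Nimbhorkar, P., Rawat, A.: How good are popular
matchings? In: Proc. SEA 2018

\bibitem{Limaye}
Limaye, G.: Envy-freeness and relaxed stability for lower-quotas: a parameterized
perspective. arXiv:2106.09917 (2021)

\bibitem{Roth86}
Roth, A.E.: On the allocation of residents to rural hospitals: a general property
of two-sided matching markets. Econometrica \textbf{54}, 425--427 (1986)

\bibitem{WR18}
Wu, Q., Roth, A.E.: The lattice of envy-free matchings. Games Econ. Behav.
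\textbf{109}, 201--211 (2018)

\bibitem{Yokoi20}
Yokoi, Y.: Envy-free matchings with lower quotas. Algorithmica \textbf{82},
188--211 (2020)

\end{thebibliography}
\end{document}
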